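# Graph-Based Semi-Supervised Learning with Scarce Labels: A *Safety* Frontier with Infinitely Many Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

GLM-safety asks what accuracy an algorithm can guarantee, with failure probability below $1/n$, on every balanced two-class latent space graph of given homophily. We study the best guarantee in terms of a fixed gap $\Delta$ between intra-class and inter-class edge densities. Accuracy is measured up to exchanging the classes, and labels are scarce: at most $\lambda\ln n$ are revealed in expectation, with $\lambda<1$. For $\Delta\le1/2$, no algorithm guarantees more than chance. For $\Delta>5/9$, the optimal guarantee is exactly $(3+\sqrt{2\Delta-1})/4$. It is approached in polynomial time and halves the worst-case error of discrete Label Propagation. Between these ranges we determine the optimum to within $1/30$, and prove that it jumps at $\Delta=\frac12+\frac1{2k^2}$ for every odd $k\ge3$. The largest jump, at $5/9$, is from accuracy $2/3$ to $5/6$. For $\Delta>1/2$, discrete Label Propagation is optimal if and only if $1/\sqrt{2\Delta-1}$ is an odd integer.

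## 1 INTRODUCTION

Graph-based semi-supervised learning (G-SSL) relies on homophily, the tendency of adjacent nodes to share a label. It is most attractive when labels are few, and then it matters most how much homophily alone can guarantee. [Sheshadri et al., 2021] formalised this question as *GLM-safety*. They compare Label Propagation (LP), Expander and their own algorithm CSX by the range of latent space models on which a given accuracy is guaranteed. A model is summarised by its mean intra-class and inter-class edge probabilities $p$ and $q$. Their safety regions are half-planes bounding $p-q$ from below, and those of LP and Expander hardly depend on the number of labels. We ask how large such a half-plane can be for *any* algorithm that has few labels.

Earlier analyses of LP concern stochastic block models [Yamaguchi and Hayashi, 2017, Saha et al., 2020]. So does work on robust community detection. [Makarychev et al., 2016] bound the error caused by adversarial edges up to constant factors, [Liu and Moitra, 2022] treat corrupted nodes, and [Hopkins et al., 2026] reach the optimal accuracy of the sparse block model under edge corruptions. These results perturb a specified random model, whereas here nothing is known beyond $p-q$. For general latent models, [Ke and Honorio, 2019] and [Sheshadri et al., 2021] state that every fixed $p-q>0$ permits exact recovery in large graphs. Our examples show that these statements are false.

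We reduce the scarce-label problem to an extremal problem about quadratic forms (Proposition 1). We solve it for $p-q\le1/2$, for $p-q>5/9$, and at an infinite sequence of intermediate points (Theorem 1). We then compute the exact guarantee of the discrete LP, Expander and CSX objectives (Theorem 2). Finally, we identify every homophily level at which these objectives are optimal, and show that the optimal guarantee has infinitely many discontinuities (Theorem 3). The exact frontier between the discontinuities remains open.

## 2 GRAPH-BASED SEMI-SUPERVISED LEARNING

**G-SSL setting.** A graph on $n$ nodes has adjacency matrix $A$ and labels $y^*\in\{\pm1\}^n$ with $\sum_iy_i^*=0$. The vector $y^{\mathcal L}$ equals $y^*$ on the revealed nodes and is zero elsewhere. The *overlap* of an estimate $\hat y\in\{\pm1\}^n$ is $\mathrm{ov}=|\hat y^Ty^*|/n$. Its accuracy, up to exchanging the classes, is $(1+\mathrm{ov})/2$.

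**LP, Expander and CSX.** These names always refer to the discrete objectives for which [Sheshadri et al., 2021] state their bounds. Let $J$ be the all-ones matrix. Expanding their Equations (3)–(4) with $\gamma_1=1$ shows that each algorithm maximises, over balanced $y\in\{\pm1\}^n$,

$$y^T(2A-J)y+2\gamma_3\,(y^Ty^{\mathcal L})^2+O(n). \tag{1}$$

Here $\gamma_3=0$ for LP and Expander, and $\gamma_3=1$ for CSX. The first term alone defines minimum bisection.

## 3 PARTIALLY LABELED GRAPH LATENT MODEL (PL-GLM)

**Definition 1** (PL-GLM [Sheshadri et al., 2021]). *Fix distributions $P_+,P_-$ on a set $\mathcal X$ and a symmetric $f:\mathcal X^2\to[0,1]$. Independently for each node, draw $x_i\sim P_{y_i^*}$ and reveal its label with probability $\epsilon_l$. Given the latent points, join each pair $i,j$ independently with probability $f(x_i,x_j)$. The means of $f$ over same-class and different-class pairs are $p$ and $q$.*

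**Definition 2** (Safety profile). *For $\Delta\in(0,1]$, the profile $a_{\mathbf A}(\Delta)$ of an algorithm $\mathbf A$ is the supremum of the $a\in[0,1]$ with the following property. For some $\Delta'<\Delta$ and all large even $n$, we have $P(\mathrm{ov}<a)<1/n$ for every balanced $y^*$ and every PL-GLM with $p-q\ge\Delta'$.*

*The frontier is $a^*(\Delta)=\sup_{\mathbf A}a_{\mathbf A}(\Delta)$ when labels are **scarce**, meaning $\epsilon_l\le\lambda\ln n/n$ for a constant $\lambda<1$. Algorithms may be randomised and may depend on $\Delta$.*

**The margin problem.** Let $\mathcal B$ be the set of measurable functions $[0,1]\to[-1,1]$. It is compact and metrisable in the weak $L^2$ topology. A *kernel* is a symmetric measurable $B:[0,1]^2\to[-1,1]$. Its form $\Phi_B(y)=\iint B(s,t)y(s)y(t)\,ds\,dt$ is weakly continuous on $\mathcal B$. We identify vectors and matrices with step functions and ignore null sets. Define

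$$S(B,\Delta)=\{y\in\mathcal B:\Phi_B(y)\ge\Delta\},\qquad \mathrm{mar}(S)=\sup_{z\in\mathcal B}\inf_{y\in S}|\langle z,y\rangle|.$$

Let $m(\Delta)$ be the infimum of $\mathrm{mar}(S(B,\Delta))$ over kernels for which this set is nonempty. The function $m$ is nondecreasing. *Switching* by $g:[0,1]\to\{\pm1\}$ replaces $B(s,t)$ by $g(s)g(t)B(s,t)$ and each $y$ by $gy$. It preserves forms and margins.

**Lemma 1.** *Let $\Delta_n\to\Delta$ and let $S_n=S(B_n,\Delta_n)$ be nonempty. After passing to a subsequence and rearranging $[0,1]$ for each $n$, there are a kernel $B$ and a nonempty closed set $S=-S\subseteq S(B,\Delta)$ with two properties. Every $y\in S$ is a weak limit of points $y_n\in S_n$, and $\mathrm{mar}(S)\le\liminf\mathrm{mar}(S_n)$. In particular, the infimum defining $m$ is attained and $m$ is left-continuous.*

*Proof.* By compactness of graphon space [Lovász and Szegedy, 2007], we may assume $B_n\to B$ in cut norm. Then $\Phi_{B_n}\to\Phi_B$ uniformly on $\mathcal B$. We may also assume that the compact sets $S_n$ have a Hausdorff limit $S$, which then lies in $S(B,\Delta)$. Given $z$, choose $y_n\in S_n$ with $|\langle z,y_n\rangle|\le\mathrm{mar}(S_n)$ and take a limit point. For the last sentence, use nearly optimal kernels with $\Delta_n=\Delta$ and with $\Delta_n\uparrow\Delta$. □

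**Proposition 1.** *We have $a^*=m$. For each fixed $\Delta$ and $a<m(\Delta)$, a polynomial-time algorithm that uses no labels has profile at least $a$. For arbitrary $\epsilon_l$, the bound $a_{\mathbf A}\le m$ also holds for every algorithm that uses labels only to name the two parts of its partition.*

The proof is in Section A of the supplementary material.

## 4 GENERALIZATION BOUNDS

For $\Delta\ge1/2$ write $\rho=\sqrt{2\Delta-1}$. For odd $k$ write $\Delta_k=\frac12+\frac1{2k^2}$, so that $\Delta_3=5/9$.

**Theorem 1.** *With scarce labels, the following hold.*

1. *If $\Delta\le1/2$, then $a^*(\Delta)=0$.*
2. *If $k$ is odd and $0<\rho\le1/k$, then $\rho\le a^*(\Delta)\le\frac12(\rho+\frac1k)$. In particular, $a^*(\Delta_k)=1/k$.*
3. *If $\Delta>5/9$, then $a^*(\Delta)=(1+\rho)/2$.*

We use three lemmas. The first is the standard observation that two good solutions must be correlated.

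**Lemma 2.** *For every kernel $B$ and all $y,y'\in\mathcal B$, we have $\Phi_B(y)+\Phi_B(y')\le1+\langle y,y'\rangle^2$.*

*Proof.* Put $u=y(s)y(t)$ and $u'=y'(s)y'(t)$, and integrate $B(u+u')\le|u+u'|\le1+uu'$. □

**Lemma 3.** *Let $\Delta>1/2$, let $S=-S\subseteq S(B,\Delta)$ be closed, and let $y\in S$. There are $z\in\mathcal B$ and a probability measure $\pi$ on $S_y=\{y'\in S:\langle y,y'\rangle\ge\rho\}$ whose mean $v$ satisfies, with $a=\|v\|_1$,*

$$\rho\le\langle y,v\rangle\le a\le\mathrm{mar}(S),\qquad zv=|v|,\qquad \langle z,y'\rangle=a\ \ \pi\text{-almost surely}.$$

*Proof.* Lemma 2 gives $S=S_y\cup(-S_y)$. By the minimax theorem, the pairing $\langle z,v\rangle$ has a saddle point on the product of $\mathcal B$ and the closed convex hull of $S_y$. Both sets are weakly compact, so $v$ is the mean of some $\pi$ on $S_y$. At the saddle point, $\min_{y'\in S_y}\langle z,y'\rangle=\langle z,v\rangle=\|v\|_1$. All the assertions follow. □

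The third lemma is the main inequality. It is proved in Section B of the supplementary material.

**Lemma 4.** *Let $\theta,x,x'$ be independent, with $x'$ distributed as $x$. Let $\phi(\theta,x)\in[-1,1]$ satisfy, almost surely, $E_x\phi=a$ for a constant $a$ and $E_\theta\phi\ge0$. Then $M(x,x')=E_\theta[\phi(\theta,x)\phi(\theta,x')]$ satisfies*

$$E|M(x,x')|\le a^2+(1-a)^2.$$

*Proof of Theorem 1.* By Proposition 1, it suffices to bound $m$.

*Upper bounds.* Let $k$ be odd and $0\le\rho\le1/k$. Put $\alpha=\frac12(\frac1k+\rho)$ and $\beta=\frac12(\frac1k-\rho)$. Cut $[0,1]$ into intervals $I_1,\dots,I_{2k}$ of alternating lengths $\alpha,\beta$. Set $B=\mathrm{sign}(k-|i-j|)$ on $I_i\times I_j$, with $\mathrm{sign}(0)=0$. For $0\le j\le2k$, let $y_j$ be $-1$ on the first $j$ intervals and $+1$ on the rest.

The set $\{B=0\}$ has measure $2k\alpha\beta$. The set $\{B=-1\}$ has measure $\frac{k^2-1}4(\alpha^2+\beta^2)+\frac{(k-1)^2}2\alpha\beta$. Therefore

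$$\Phi_B(y_0)=1-\tfrac12k^2(\alpha+\beta)^2+\tfrac12(\alpha-\beta)^2=\tfrac12(1+\rho^2)=\Delta.$$

Switch by $y_j$ and move the first $j$ intervals to the end. This gives the same kernel, possibly with $\alpha$ and $\beta$ exchanged. Hence $\Phi_B(y_j)=\Delta$ for every $j$.

For any $z$, the sequence $\langle z,y_j\rangle$ moves from its initial value to the negative of that value, in steps of size at most $2\alpha$. Some term therefore has absolute value at most $\alpha$, and $m(\Delta)\le\alpha$. This gives the upper bounds in parts 2 and 3. Taking $\rho=0$ and $k\to\infty$, monotonicity gives part 1.

*Lower bounds.* Apply Lemma 3 to $S=S(B,\Delta)$. It gives $\mathrm{mar}(S)\ge a\ge\rho$, which completes part 2.

Now let $\rho>1/3$. Take $\theta=y'\sim\pi$ and $x=(t,g)$, where $t$ is uniform and $g$ is a random sign with mean $z(t)$. Put $\phi=g\,y'(t)$. Then $E_x\phi=a$, and $E_\theta\phi=g\,v(t)\ge0$ because $zv=|v|$. Lemma 4 gives

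$$\Delta\le E_\pi\Phi_B(y')\le E|M|\le a^2+(1-a)^2,$$

that is, $\rho\le|2a-1|$. Since $a\ge\rho>1/3$, we have $1-2a<\rho$. Hence $a\ge(1+\rho)/2$. □

**Novelty.** Lemma 4 carries the improvement over minimum bisection. Its proof follows the Cauchy–Schwarz proof of Mantel's theorem, adapted to a weighted graph of negative correlations in which triangles do occur. The example is a signed relative of the circular Andrásfai graphs of extremal graph theory.

**Takeaways.**

- **Homophily.** With scarce labels, a guarantee better than chance based on $p-q$ alone exists exactly when $\Delta>1/2$.
- **Accuracy.** Table 1 lists the guarantees. In the one range left open, the bounds on accuracy differ by less than $1/30$.

| Homophily | LP, Expander, CSX | Best algorithm |
|---|---|---|
| $\Delta\le1/2$ | $1/2$ | $1/2$ |
| $\rho=1/k$, $k$ odd | $(1+\rho)/2$ | $(1+\rho)/2$ |
| $\frac1{k+2}<\rho<\frac1k$, $k\ge3$ odd | $(1+\rho)/2$ | strictly larger, at most $\frac12+\frac14(\rho+\frac1k)$ |
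| $\Delta>5/9$ | $(1+\rho)/2$ | $(3+\rho)/4$ |

Table 1: Guaranteed accuracy with scarce labels, from Theorems 1–3.

## 5 GLM-SAFETY

**GLM-Safety of LP, Expander and CSX.** We first compute the profile of the objectives (1).

**Theorem 2.** *For any $\epsilon_l$, discrete LP and Expander have profile $0$ for $\Delta\le1/2$ and profile $\rho$ for $\Delta>1/2$. The same holds for discrete CSX when $\epsilon_l\to0$.*

*Proof.* Fix $\eta>0$. Outside an event of exponentially small probability, we have $\Phi_{2A-J}(y^*)\ge p-q-\eta$ (see Section A), and the output maximises $\Phi_{2A-J}$ over balanced vectors to within $\eta$. Lemma 2 now shows that the profile is at least $\rho$ for $\Delta>1/2$.

For the converse, let $\rho<1$, and take $\rho=0$ if $\Delta\le1/2$. Use latent points $(x,x')\in\{\pm1\}^2$, with $x_i=y_i^*$ and $E[x_ix_i']=\rho$ in each class. Choose $f$ so that

$$2f-1=\tfrac{1-\eta}2\,x_ix_j+\tfrac{1+\eta}2\,x_i'x_j'.$$

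Then $p-q\ge\Delta-\eta/2$. Put $c_\pm=y^T(x'\pm y^*)/2n$. By Hoeffding's inequality and a union bound over $y$, with probability tending to one the objective (1) divided by $n^2$ is uniformly

$$c_+^2+c_-^2+2\eta\,c_+c_-+o(1),\qquad |c_\pm|\le\tfrac{1\pm\rho}2+o(1).$$

The vector $x'$ is within $o(n)$ changes of being balanced. Thus every maximiser is within $o(n)$ changes of $\pm x'$, and its overlap tends to $\rho$. Since $\eta$ is arbitrary, the profile is at most $\rho$. □

**The safest algorithm.** We can now say exactly when these objectives cannot be improved.

**Theorem 3.** *With scarce labels and $\Delta>1/2$, we have $a^*(\Delta)=\rho$ if and only if $1/\rho$ is an odd integer. Moreover, for every odd $k\ge3$,*

$$\lim_{\Delta\downarrow\Delta_k}a^*(\Delta)>a^*(\Delta_k).$$

A *$k$-circle* is a family $x_0,\dots,x_{k-1}\in\mathcal B$ of the following form, up to switching. There is a partition of $[0,1]$ into $k$ numbered blocks of equal measure, and $x_j$ is $-1$ on the first $j$ blocks and $+1$ on the rest. The next two lemmas are proved in Sections C and D of the supplementary material.

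**Lemma 5** (Rigidity). *Let $0<\rho<1$. If $S=-S\subseteq S(B,\Delta)$ is nonempty and closed, and $\mathrm{mar}(S)\le\rho$, then $k=1/\rho$ is an odd integer and $S$ contains a $k$-circle.*

**Lemma 6** (Local optimality). *For odd $k\ge3$ there is $\delta>0$ with the following property. If $(x_j)$ is a $k$-circle and $\tilde x_j\in\mathcal B$ satisfy $\|\tilde x_j-x_j\|_1\le\delta$ for all $j$, then $\min_j\Phi_B(\tilde x_j)\le\Delta_k$ for every kernel $B$.*

*Proof of Theorem 3.* Theorem 1 gives equality when $1/\rho$ is odd. Conversely, suppose $m(\Delta)=\rho<1$. Lemma 1 supplies a kernel attaining the infimum, and Lemma 5 shows that $1/\rho$ is odd.

Suppose next that $m(\Delta^{(n)})\to1/k$ along a sequence $\Delta^{(n)}$ decreasing strictly to $\Delta_k$. Apply Lemma 1 to optimal kernels $B_n$. The limit set has margin at most $1/k$, so it contains a $k$-circle. Each $x_j$ is a weak limit of functions $\tilde x_j\in S(B_n,\Delta^{(n)})$. Since $|x_j|=1$, we have $\|\tilde x_j-x_j\|_1=1-\langle\tilde x_j,x_j\rangle\to0$. Lemma 6 then gives $\Delta^{(n)}\le\Delta_k$ for large $n$, a contradiction. □

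**Discussion.** At $\Delta=5/9$ no algorithm guarantees accuracy above $2/3$, and LP achieves this. Any larger $\Delta$ allows accuracy $5/6$, while the guarantee of LP barely moves. Throughout $\Delta>5/9$, the optimal worst-case error $(1-\rho)/4$ is half that of LP.

Theorem 2 also contradicts the exact recovery promised by Theorem 1 and Table 1 of [Sheshadri et al., 2021]. Their proof sketch invokes the latent concentration inequalities of [Ke and Honorio, 2019]. The Hoeffding version, Corollary 1 there, centres conditionally independent summands at their unconditional means. It fails when every summand equals a single latent coin.

## 6 CONCLUSION

With scarce labels, the safety frontier is zero up to homophily $1/2$, has infinitely many jumps accumulating at $1/2$, and has a closed form above $5/9$. We have not decided whether the upper bound $\frac12(\rho+\frac1k)$ is exact on $\frac1{k+2}<\rho<\frac1k$ for $k\ge3$, and our proof gives the size of a jump only for $k=3$. Our lower-bound models have $p+q=1$, so knowing a different edge density could allow better guarantees. The running time in Proposition 1 is polynomial but has a very large constant, and a practical algorithm that reaches the frontier remains to be found.

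## References

T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 1951.

D. Dellamonica, S. Kalyanasundaram, D. Martin, V. Rödl, and A. Shapira. A deterministic algorithm for the Frieze–Kannan regularity lemma. *SIAM J. Discrete Math.*, 2012.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

C. Ke and J. Honorio. Exact inference with latent variables in an arbitrary domain. arXiv:1902.03099, 2019.

A. Liu and A. Moitra. Minimax rates for robust community detection. arXiv:2207.11903, 2022.

L. Lovász and B. Szegedy. Szemerédi's lemma for the analyst. *Geom. Funct. Anal.*, 2007.

K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Learning communities in the presence of errors. In *COLT*, 2016.

A. Saha, S. Sheshadri, S. Datta, N. Ganguly, D. Makhija, and P. Patel. Understanding the success of graph-based semi-supervised learning using partially labelled stochastic block model. In *IJCAI*, 2020.

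S. Sheshadri, A. Saha, P. Patel, S. Datta, and N. Ganguly. Graph-based semi-supervised learning through the lens of safety. In *UAI*, 2021.

Y. Yamaguchi and K. Hayashi. When does label propagation fail? A view from a network generative model. In *IJCAI*, 2017.

# SUPPLEMENTARY MATERIAL

## A PROOF OF PROPOSITION 1

**The algorithm.** Let $a<m(\Delta)$. By left-continuity, choose $\eta>0$ with $m(\Delta-4\eta)>a+2\eta$. Suppose $p-q\ge\Delta-\eta$.

The mean of $\Phi_{2A-J}(y^*)$ is $p-q+O(1/n)$. Apply McDiarmid's inequality to the latent points, and then Hoeffding's inequality to the edges. This gives $\Phi_{2A-J}(y^*)\ge p-q-\eta\ge\Delta-2\eta$ with exponentially small failure probability.

Compute a weakly regular partition of the nodes [Frieze and Kannan, 1999]. This is a partition into a number of parts bounded in terms of $\eta$, such that the block average $\bar B$ of $2A-J$ satisfies $|\Phi_{\bar B}-\Phi_{2A-J}|\le\eta$ on $\mathcal B$. It can be found in deterministic polynomial time [Dellamonica et al., 2012].

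Let $\Gamma$ be the finite set of functions that are constant on the parts and take values in a grid of mesh at most $\eta/4$. By exhaustive search, find the $z\in\Gamma$ that maximises the minimum of $|\langle z,y\rangle|$ over $y\in\Gamma\cap S(\bar B,\Delta-4\eta)$. This maximum is at least $m(\Delta-4\eta)-\eta/2$, because a nearly optimal $z\in\mathcal B$ can be averaged over the parts and rounded to the grid.

Averaging and rounding $y^*$ in the same way gives a member of $\Gamma\cap S(\bar B,\Delta-4\eta)$. Hence $|\langle z,y^*\rangle|>a+\eta$. Output independent signs with means $z_i$. By Hoeffding's inequality, $\mathrm{ov}\ge a$ except with exponentially small probability.

**Impossibility.** Let $a>m(\Delta)$ and $\Delta'<\Delta$. Choose $\eta>0$ and $B$ with $\mathrm{mar}(S(B,\Delta))<a-3\eta$. The open sets $\{z:|\langle z,h\rangle|<a-3\eta\}$, for $h\in S(B,\Delta)$, cover $\mathcal B$. Take a finite subcover and perturb it slightly in $L^1$. We obtain step functions $h_1,\dots,h_N$ on a common partition such that

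- $|h_r|<1$ and $\Phi_B(h_r)\ge\Delta'$ for each $r$;
- every $z\in\mathcal B$ has $|\langle z,h_r\rangle|<a-2\eta$ for some $r$.

Let $\mu$ be uniform on $\mathcal X=[0,1]\times\{\pm1\}$, and put $f((t,g),(t',g'))=\frac12(1+gg'B(t,t'))$. In model $r$, let $P_\pm$ have density $1\pm gh_r(t)$ with respect to $\mu$. Then $p+q=1$ and $p-q=\Phi_B(h_r)$.

Draw $y^*$ uniformly from the balanced vectors. Equivalently, draw the points $(t_i,g_i)$ independently from $\mu$, draw independent signs $y_i^*$ with means $g_ih_r(t_i)$, and condition on $\mathcal E=\{\sum_iy_i^*=0\}$. Write $\tilde P_r$ for the law before conditioning. Then $\tilde P_r(\mathcal E)\le n^{-1/2}$.

Let $\hat y$ be the output when no label is revealed. Under $\tilde P_r$, the joint law of the latent points, $A$ and $\hat y$ does not depend on $r$. For a suitable constant $C$, with probability at least $1/2$, every set of the form $\text{cell}\times\{g\}$ contains its expected number of points to within $C\sqrt n$. Take $z$ to be the cell averages of $g_i\hat y_i$. For large $n$ it follows that, for some $r$, with probability at least $1/(2N)$,

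$$\Big|\sum_i\hat y_ig_ih_r(t_i)\Big|\le(a-\eta)n\qquad\text{and}\qquad\sum_ig_ih_r(t_i)=O(\sqrt n).$$

Condition on such an outcome. The $y_i^*$ are independent, with means bounded away from $\pm1$. By the local central limit theorem, $\mathcal E$ has probability at least $cn^{-1/2}$. By Hoeffding's inequality, $\mathrm{ov}\ge a$ has exponentially small probability. Thus $\tilde P_r(\mathrm{ov}<a\mid\mathcal E)$ is bounded below by a positive constant.

This proves the claim for algorithms whose partition ignores the labels. With scarce labels, no label is revealed with probability at least $n^{-\lambda-o(1)}$. Every algorithm therefore fails with probability greater than $1/n$ for some $r$ and some $y^*$. □

## B PROOF OF LEMMA 4

Put $v(x)=E_\theta\phi$ and $\sigma(x)=1-v(x)$, both in $[0,1]$. Put $F=\max(-M,0)$, $\Psi=EF$ and $r=E\sigma=1-a$. Since $EM=a^2$, we have $E|M|=a^2+2\Psi$. We must prove $\Psi\le r^2/2$.

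**Reduction to triples.** Fix three points $x_1,x_2,x_3$. Let $Y_1,Y_2,Y_3$ be signs that are independent given $\theta$, with means $\phi(\theta,x_l)$. Throughout, $\{i,j,l\}=\{1,2,3\}$. Write $v_l=v(x_l)$ and $\sigma_l=\sigma(x_l)$, and set

$$F_l=F(x_i,x_j),\qquad G_l=\frac{F_l}{\sigma_i\sigma_j},\qquad \tau_l=P(Y_l=-1\mid Y_i=Y_j=1).$$

Undefined ratios are taken to be zero. If $F_l>0$, then $b_l=P(Y_i=Y_j=-1)$ and $o_l=P(Y_i=Y_j=1)$ satisfy

$$4b_l=1-v_i-v_j-F_l,\qquad o_l=b_l+\tfrac12(v_i+v_j),\qquad K_l:=\sigma_i\sigma_j-F_l=v_iv_j+4b_l. \tag{2}$$

In particular $G_l\le1$, with equality if $o_l=0$. We claim that

$$\sum_l\frac{2F_iF_j}{\sigma_l}\le\sum_lF_l\big[G_l\sigma_l+2(1-G_l)\tau_l\big]. \tag{3}$$

Average (3) over independent $x_1,x_2,x_3$. Because $E_x\phi=a$ for almost every $\theta$, we have $E[\tau_l\mid x_i,x_j]=r/2$ whenever $o_l>0$. So the right side has mean $3r\Psi$. With $D(x)=E_{x'}F(x,x')$, the left side has mean $6E[D^2/\sigma]$, which is at least $6\Psi^2/r$ by Cauchy–Schwarz. Hence (3) implies the lemma.

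**Proof of (3).** If some $\sigma_l=0$, then $F_i=F_j=0$ and the left side vanishes. Otherwise divide by $\sigma_1\sigma_2\sigma_3$. The claim becomes

$$\sum_lG_l\big[2(1-G_l)\tau_l/\sigma_l+G_l-G_i-G_j\big]\ge0. \tag{4}$$

If some $G_l=0$, this sum is at least $(G_i-G_j)^2$. So assume that all $F_l>0$. Then $c:=P(Y_1=Y_2=Y_3)=\frac14(1-F_1-F_2-F_3)$, and (2) gives

$$4(o_l-c)=F_i+F_j+v_i+v_j=2\sigma_l-4b_i-4b_j. \tag{5}$$

Thus $o_l>0$ and $\tau_l\ge1-c/o_l$. Put $w_l=\sigma_lF_l$ and

$$e_l=2K_l(1-c/o_l)+w_l-w_i-w_j.$$

For (4), it suffices to show that $\sum_lw_le_l\ge0$. Put $\gamma_l=b_l/o_l$ if $\sigma_l<1/2$, and $\gamma_l=0$ otherwise. We prove

$$e_l\ge\gamma_l(w_i+w_j)-\gamma_iw_i-\gamma_jw_j. \tag{6}$$

Multiplying (6) by $w_l$ and summing over $l$ cancels the right side, so (6) finishes the proof.

Substituting (2) gives the identity

$$2K_l+w_l-w_i-w_j=2c+2b_i(1-2v_i)+2b_j(1-2v_j)+2b_l(1+2v_l).$$

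Since $v_iv_j\le\frac12(v_i+v_j)$, we have $K_l\le o_l+3b_l$. Therefore

$$e_l\ge2b_i(1-2v_i)+2b_j(1-2v_j)+2b_l(1+2v_l-3c/o_l). \tag{7}$$

Now fix the $\sigma$'s and $F_l$, and define all other quantities by the formulas above. Let $(F_i,F_j)$ range over the polygon where $F_i,F_j,b_i,b_j,c\ge0$. On this polygon, (5) and (7) hold, and $F_i\le\sigma_j\sigma_l$ and $F_j\le\sigma_i\sigma_l$.

The function $e_l$ is affine and $\gamma_l$ is constant. The function $\gamma_iw_i$ is concave. Indeed, as a function of $b_i$, it is a nonnegative increasing concave function times a nonnegative decreasing affine one. The same holds for $\gamma_jw_j$. So it suffices to check (6) at the vertices, and each vertex falls under one of three cases.

*Case 1: $c=0$.* If $\sigma_i\ge1/2$, the first term of (7) is nonnegative. If $\sigma_i<1/2$, then $2o_i\le\sigma_i$ by (5), and $F_i=1-F_j-F_l\ge1-2\sigma_i$. Hence

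$$2b_i(1-2v_i)=-2\gamma_io_i(1-2\sigma_i)\ge-\gamma_iw_i.$$

The same applies to $j$. The last term of (7) is nonnegative. If $\sigma_l<1/2$, it is at least $4b_l=4\gamma_lo_l\ge\gamma_l(F_i+F_j)$ by (5). This gives (6).

*Case 2: $F_j=0$, or symmetrically $F_i=0$.* Here

$$e_l=K_l\,\frac{F_i+v_i+v_j}{2o_l}+w_l-w_i.$$

We show $e_l\ge w_ib_l/o_l$. Both sides are affine in $F_i$, and the inequality is clear at $F_i=0$. At $F_i=\sigma_j\sigma_l$ we have $w_l-w_i=-\sigma_lK_l$. Using $K_l\ge4b_l$ and $4b_l\le\sigma_j$, we get

$$e_l\ge\sigma_lK_l\,\frac{\sigma_j-2b_l}{2o_l}\ge\sigma_j\sigma_l\frac{b_l}{o_l}\ge w_i\frac{b_l}{o_l}.$$

*Case 3: $b_i=b_j=0$.* By (5), $o_l-c=\sigma_l/2$. By (2), $4o_l\le3-\sigma_i-\sigma_j$. So (7) gives

$$e_l\ge\frac{b_l}{o_l}\,\sigma_l(3-4o_l)\ge\frac{b_l}{o_l}\,\sigma_l(\sigma_i+\sigma_j)\ge\gamma_l(w_i+w_j).\qquad\square$$

## C PROOF OF LEMMA 5

Call $y,y'\in S$ *partners* if $\langle y,y'\rangle=\rho$. Partners give equality in Lemma 2, so

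$$B(u+u')=1+uu',\qquad u=y(s)y(t),\quad u'=y'(s)y'(t). \tag{8}$$

For each $y\in S$, take $\pi$ and $v$ from Lemma 3. Since $\mathrm{mar}(S)\le\rho$, the measure $\pi$ is carried by the partners of $y$. Also $\|v\|_1=\rho$ and $yv=|v|$.

**Every $y\in S$ is sign-valued.** Suppose $|y|<1$ on a set $U$ of positive measure. On $U\times[0,1]$, equation (8) forces $|u'|=1$ and $B=u'$. So any partner is sign-valued and equals, up to sign, almost every row of $B$ indexed by $U$. The partner is therefore unique. This gives $\|v\|_1=1$, a contradiction.

**There are $1/\rho$ blocks.** Define the block $I(y)=\{s:B(s,\cdot)=y(s)y\}$. Switch so that $y=1$. Then $v\ge0$, and (8) reads $(1-B)(1+u')=0$. Since $1+u'\ge y'(s)+y'(t)$, averaging over $\pi$ gives

$$\iint(1-B(s,t))\,v(s)\,ds\,dt\le0.$$

So $v$ vanishes outside $I(y)$, and $I(y)$ has measure at least $\rho$. Distinct pairs $\pm y$ have disjoint blocks. Hence $S$ consists of $k\le1/\rho$ pairs $\pm y_1,\dots,\pm y_k$.

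We now use the argument of [Bang, 1951]. Choose the signs of the $y_i$ to maximise $\|\sum_iy_i\|_2$. Then $\langle y_j,\sum_iy_i\rangle\ge\|y_j\|_2^2=1$ for every $j$. Taking $z=\frac1k\sum_iy_i$ gives $\mathrm{mar}(S)\ge1/k$. Thus $k=1/\rho$, the blocks partition $[0,1]$ into sets of measure $1/k$, and $v=y1_{I(y)}$.

**The number $k$ is odd.** For $s\in I(\tilde y)$ and $t\in I(y)$, symmetry of $B$ gives $\tilde y(s)\tilde y(t)=y(s)y(t)$. Therefore

$$y\tilde y\ \text{ is constant on }\ I(y)\cup I(\tilde y). \tag{9}$$

So on each block, all members of $S$ agree up to sign. After switching so that $y=1$, they are all constant on blocks. A partner of $y$ is negative on $(k-1)/2$ blocks, so $k$ is odd.

**Each $y$ has exactly two partners.** Keep $y=1$. Let $y'$ be in the support of $\pi$, with negative set $T'$. Since $v=1$ on $I(y)$, we have $y'=1$ there, and also on $I(y')$ by (9). Hence $B=-1$ on $I(y')\times T'$.

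Let $T$ be the negative set of any partner. By (8), $T$ separates every pair on which $B=-1$. It has the same measure as $T'$. So either $T=T'$, or $T$ is disjoint from $T'$ and contains $I(y')$.

Since $v=0$ outside $I(y)$, the support of $\pi$ contains a second partner $y''$. The sets $T'$, $T''$ and $I(y)$ then partition $[0,1]$. A third partner would have its negative set inside $I(y)$ and containing $I(y')$, which is impossible. Thus there are exactly two partners, and

$$y'+y''=2y1_{I(y)}. \tag{10}$$

**The circle.** The partner graph on the $k$ pairs $\pm y$ is a union of cycles. Walk around one of them, choosing $w_0,w_1,\dots\in S$ so that $w_{j-1}$ and $w_{j+1}$ are the two partners of $w_j$. Put $x_j=(-1)^jw_{2j}$. By (10), $x_{j+1}$ differs from $x_j$ exactly on $I(w_{2j+1})$.

Let $L\ge1$ be least with $x_L=\pm x_0$. The blocks $I(w_1),I(w_3),\dots,I(w_{2L-1})$ are distinct, so $x_L$ differs from $x_0$ on exactly $L$ blocks. Hence $L=k$, and $x_0,\dots,x_{k-1}$ is a $k$-circle. □

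## D PROOF OF LEMMA 6

Switch the circle into its standard form, and suppose that $\Phi_B(\tilde x_j)>\Delta_k$ for all $j$. Draw $t$ uniformly, and then independent signs $\xi_0,\dots,\xi_{k-1}$ with means $\tilde x_j(t)$. Extend both sequences by $\xi_{j+k}=-\xi_j$ and $\tilde x_{j+k}=-\tilde x_j$.

Call $\xi$ *circular* if $\xi_j\ne\xi_{j+1}$ for exactly one $j$ modulo $k$. Up to a global sign, there are $k$ circular patterns. Let $\nu_0$ be uniform on them, and let $\nu$ be the law of $\xi$ up to sign. The mass $\omega$ of the non-circular patterns is at most $k\delta$.

**The law $\nu$ is within $O(\omega)$ of $\nu_0$.** Put $h=(k-1)/2$. For small $\delta$, each $\langle\tilde x_j,\tilde x_{j+h}\rangle$ is positive, and so exceeds $1/k$ by Lemma 2. Therefore

$$E\,\xi_j(\xi_{j+h}-\xi_{j+h+1})=\langle\tilde x_j,\tilde x_{j+h}\rangle+\langle\tilde x_{j-h},\tilde x_j\rangle>2/k.$$

The integrand is at most $2$. It equals $2$ on the circular pattern that changes sign after position $j+h$, and $0$ on the other circular patterns. So each circular pattern has mass greater than $1/k-\omega$. It follows that $\omega>0$ and $\|\nu-\nu_0\|_1\le2k\omega$.

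**Non-circular patterns lose.** Write $\xi\cdot\xi'=\sum_{j=0}^{k-1}\xi_j\xi_j'$ and put

$$\psi(\xi)=E_{\xi'\sim\nu_0}|\xi\cdot\xi'|=\frac1k\sum_{l=1}^k|R_l|,\qquad R_l=\sum_{j=l}^{l+k-1}\xi_j.$$

The numbers $R_l$ are odd, move in steps of $\pm2$, and satisfy $R_{l+k}=-R_l$. So for some $l$ we have $R_l=-1$ and $R_{l+1}=R_{l+k}=1$. Then $|R_{l+1}|,\dots,|R_{l+k}|$ are bounded termwise by $1,3,\dots,k,\dots,3,1$. These bounds sum to $(k^2+1)/2$, and all are attained exactly when $\xi$ is circular. Thus $\psi=k\Delta_k$ on circular patterns, and $\psi\le k\Delta_k-2/k$ on all others.

For independent $\xi,\xi'\sim\nu$, expanding around $\nu_0$ now gives

$$\sum_{j=0}^{k-1}\Phi_B(\tilde x_j)\le E|\xi\cdot\xi'|\le k\Delta_k-\frac{4\omega}k+k(2k\omega)^2.$$

When $\delta<k^{-5}$, we have $0<\omega<k^{-4}$, so the right side is less than $k\Delta_k$. This contradicts the assumption. □
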